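# A SHORT PROOF OF THE FLETCHER–SAINZ DE LA MAZA CONVERGENCE THEOREM FOR SUCCESSIVE LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Fletcher and Sainz de la Maza gave a trust region algorithm for minimizing $f(x)+h(c(x))$, where $f$ and $c$ are smooth and $h$ is polyhedral convex. They proved that if the iterates and Hessian approximations are bounded, then it terminates or accumulates at a Kuhn–Tucker point. A short proof is given here, based on the ratio of the linearized reduction to the trust region radius. It needs no division into cases, no directional derivatives and no auxiliary subproblem, and it yields their theorem on multiplier estimates at the same time. Their theorem that Coleman–Conn steps are eventually accepted when the active set is correct is also given a short proof, under their convergence, nondegeneracy and Hessian accuracy assumptions. Identification of the active set follows if, in addition, the null space matrices are bounded.

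*Key words:* Successive linear programming, composite nonsmooth optimization, trust region method, global convergence, Maratos effect.

## 1. Introduction

The purpose of this paper is to simplify the convergence theory of Fletcher and Sainz de la Maza (1989), referred to below as FS, for the problem

$$\text{minimize}\quad \phi(x)=f(x)+h(c(x)),\qquad h(c)=\max_i\,(h_i^Tc+\beta_i). \tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and the maximum is over finitely many indices. The leading example is the $l_1$ exact penalty function of a nonlinear program. The FS algorithm solves a linearized subproblem within a trust region of radius $\rho$, and uses the resulting model reduction $\Delta l$ to judge an arbitrary trial step. The main theorem (FS, Theorem 2.1) asserts global convergence without any constraint qualification.

The original proof treats two kinds of subsequence. When the radii tend to zero, it relies on a lemma of Fletcher (1981) concerning directional derivatives along a sequence of points. When they do not, it constructs a limiting subproblem. A second proof, which returns to both cases, deals with the multipliers.

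Analyses of related algorithms usually introduce a criticality measure, defined by an auxiliary subproblem of fixed radius; see Yuan (1985), Byrd, Gould, Nocedal and Waltz (2005), Burke and Engle (2018), and Hansknecht, Kirches and Manns (2023). Antil (2026) uses a proximal subproblem in the same role. Some of the length of these analyses comes from features absent here. Even for the FS algorithm, however, this approach needs a result comparing the auxiliary subproblem with the one actually solved, a result on passing to the limit in it, and an argument about the radii.

Only the last of these, which goes back to Powell (1975), is kept in Section 2. We apply it directly to the ratio $\Delta l/\rho$. The inequality $\Delta l\ge\varepsilon\rho$, which otherwise has to be derived, then becomes the hypothesis to be contradicted. Once the ratio is small, the multipliers of the subproblem nearly satisfy the optimality conditions for (1.1), by one use of the subgradient inequality.

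That calculation is not new. It occurs in FS, in the proof of their Theorem 2.2, after convergence has been established by other means. It is also related to the dual subproblem of Oberlin and Wright (2006) and to the stopping tests of bundle methods (Kiwiel, 1985). The observation made here is that it can replace all the limiting arguments just described. Section 3 gives short proofs of the local results of FS, and Section 4 draws conclusions. No result of FS is assumed.

Write $g=\nabla f$ and $A=\nabla c^T$, and let $c^*$, $c^{(k)}$, etc. denote values at $x^*$, $x^{(k)}$. The subdifferential $\partial h(c)$ is the convex hull of those $h_i$ that attain the maximum in (1.1). There are finitely many such sets, and all lie in the compact set $H=\operatorname{conv}\{h_i\}$. We call $x^*$ a *KT point*, with *multiplier* $\lambda^*$, if

$$g^*+A^*\lambda^*=0,\qquad \lambda^*\in\partial h(c^*). \tag{1.2}$$

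Such a multiplier exists if and only if

$$\max_{\lambda\in\partial h(c^*)}s^T(g^*+A^*\lambda)\ge0\quad\text{for all } s, \tag{1.3}$$

because a compact convex set contains the origin exactly when no hyperplane strictly separates them.

We end this section with two lemmas that are needed only in Section 3. Both assume that every $\beta_i=0$, so that $h(c)=\max_{\lambda\in H}\lambda^Tc$ and $\partial h(c)$ is the set of maximizers. A *basis matrix* for $\partial h(c)$ is a matrix $D$ whose columns are a basis for the span of $\partial h(c)-\partial h(c)$. Since $\lambda^Tc$ is constant on $\partial h(c)$,

$$D^Tc=0. \tag{1.4}$$

The Euclidean norm is denoted by $|\cdot|$.

**Lemma 1.1.** *Let every $\beta_i=0$, let $\lambda^*$ be in the relative interior of $\partial h(c^*)$, and let $D^*$ be a basis matrix for this set. There are constants $\kappa,K>0$ and a neighbourhood $N$ of $c^*$ such that, for all $\lambda\in\partial h(c^*)$ near $\lambda^*$,*

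$$h(c)-\lambda^Tc\ge\kappa|D^{*T}c|\quad (c\in\mathbb R^m),\qquad h(c)-\lambda^Tc\le K|D^{*T}c|\quad (c\in N).$$

**Proof.** Write $\partial h(c^*)=\lambda+D^*U_\lambda$. The set $U_{\lambda^*}$ is a compact neighbourhood of $0$, and $U_\lambda$ is a small translate of it. Hence $U_\lambda$ lies between two balls about $0$ of fixed radii $\kappa$ and $K$. Now

$$h(c)-\lambda^Tc\ \ge\max_{\mu\in\partial h(c^*)}(\mu-\lambda)^Tc=\max_{u\in U_\lambda}u^TD^{*T}c.$$

Equality holds near $c^*$, where the pieces of $h$ that are inactive at $c^*$ remain inactive. □

**Lemma 1.2.** *In the setting of Lemma 1.1, let $\lambda^*\in\partial h(c')$ and let $D'$ be a basis matrix for $\partial h(c')$. Then $\partial h(c')\supset\partial h(c^*)$, with equality if $D'^Tc^*=0$.*

**Proof.** The linear function $\lambda\mapsto\lambda^Tc'$ attains its maximum over $\partial h(c^*)$ at the relative interior point $\lambda^*$. It therefore equals $h(c')$ throughout that set, which gives the inclusion. If $D'^Tc^*=0$, then $\lambda^Tc^*=\lambda^{*T}c^*=h(c^*)$ for all $\lambda\in\partial h(c')$, which gives the reverse inclusion. □

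## 2. Global properties

This section states the algorithm and proves the main theorem. Let $\|\cdot\|$ be any norm (FS take the $l_\infty$ norm), and let $\|\cdot\|_D$ be its dual. The subproblem at $x^{(k)}$ is

$$\begin{aligned}&\text{minimize}&& l^{(k)}(\delta)=f^{(k)}+g^{(k)T}\delta+h(c^{(k)}+A^{(k)T}\delta)\\ &\text{subject to}&&\|\delta\|\le\rho^{(k)}.\end{aligned} \tag{2.1}$$

Let $\bar\delta^{(k)}$ be a solution, and put

$$\bar c^{(k)}=c^{(k)}+A^{(k)T}\bar\delta^{(k)},\qquad \Delta l^{(k)}=\phi^{(k)}-l^{(k)}(\bar\delta^{(k)}),\qquad \chi^{(k)}=\Delta l^{(k)}/\rho^{(k)}.$$

Problem (2.1) is convex and $\delta=0$ is strictly feasible. By the Kuhn–Tucker theorem (Rockafellar, 1970, Sections 23 and 28), the solution comes with multipliers $\lambda^{(k)}\in\partial h(\bar c^{(k)})$, $w^{(k)}\in\partial\|\bar\delta^{(k)}\|$ and $\pi^{(k)}\ge0$ satisfying

$$g^{(k)}+A^{(k)}\lambda^{(k)}=-\pi^{(k)}w^{(k)},\qquad \pi^{(k)}\|\bar\delta^{(k)}\|=\pi^{(k)}\rho^{(k)}. \tag{2.2}$$

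The condition on $w^{(k)}$ means that $\|w^{(k)}\|_D\le1$ and $w^{(k)T}\bar\delta^{(k)}=\|\bar\delta^{(k)}\|$.

Given a positive semi-definite matrix $B^{(k)}$, let $b^{(k)}=\bar\delta^{(k)T}B^{(k)}\bar\delta^{(k)}$. A step $\delta$ gives a *sufficient reduction* if

$$\phi^{(k)}-\phi(x^{(k)}+\delta)\ge\theta\,\Delta l^{(k)}\min(\Delta l^{(k)}/b^{(k)},1), \tag{2.3}$$

the minimum being $1$ when $b^{(k)}=0$. The parameters satisfy $0<\theta<\frac12$, $0<\sigma_1\le\sigma_2<1<\sigma_3$ and $0<\rho^{(1)}\le\rho_{\max}$. The algorithm stops if $x^{(k)}$ is a KT point, and otherwise proceeds as follows.

1. Solve (2.1), obtaining $\bar\delta^{(k)}$ and its multipliers.
2. Try finitely many arbitrary steps. Let $\delta^{(k)}$ be the first that satisfies (2.3), or $\bar\delta^{(k)}$ if none does. The iteration is *successful* if $\delta^{(k)}$ satisfies (2.3).
3. If it is unsuccessful, choose $\rho^{(k+1)}\in[\sigma_1\|\bar\delta^{(k)}\|,\sigma_2\|\bar\delta^{(k)}\|]$. If it is successful and $\|\delta^{(k)}\|\ge\rho^{(k)}$, choose $\rho^{(k+1)}\in[\rho^{(k)},\min(\sigma_3\rho^{(k)},\rho_{\max})]$. Otherwise keep the radius.
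4. Set $x^{(k+1)}=x^{(k)}+\delta^{(k)}$ if this reduces $\phi$, and $x^{(k+1)}=x^{(k)}$ if not.

The ratio $\chi^{(k)}$ bounds the error in both parts of (1.2).

**Lemma 2.1.** *At every iteration,*

$$\|g^{(k)}+A^{(k)}\lambda^{(k)}\|_D\le\pi^{(k)}\le\chi^{(k)}, \tag{2.4}$$

$$h(c)\ge h(c^{(k)})+\lambda^{(k)T}(c-c^{(k)})-\rho_{\max}\chi^{(k)}\quad\text{for all } c. \tag{2.5}$$

**Proof.** By definition, $h(\bar c^{(k)})=h(c^{(k)})-g^{(k)T}\bar\delta^{(k)}-\Delta l^{(k)}$. The subgradient inequality at $\bar c^{(k)}$ and (2.2) therefore give

$$\begin{aligned}h(c)-h(c^{(k)})-\lambda^{(k)T}(c-c^{(k)})&\ge-(g^{(k)}+A^{(k)}\lambda^{(k)})^T\bar\delta^{(k)}-\Delta l^{(k)}\\&=\rho^{(k)}(\pi^{(k)}-\chi^{(k)}).\end{aligned}$$

Taking $c=c^{(k)}$ shows that $\pi^{(k)}\le\chi^{(k)}$, and the rest of (2.4) follows from (2.2). Discarding $\pi^{(k)}\ge0$ gives (2.5). □

In particular $\chi^{(k)}=0$ only at a KT point. So until the algorithm stops we have $\chi^{(k)}>0$, hence $\bar\delta^{(k)}\ne0$ and $\rho^{(k+1)}>0$.

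**Theorem 2.1** (Global convergence). *Either the algorithm terminates at a KT point, or $\phi^{(k)}\to-\infty$, or, provided that $\{x^{(k)}\}$ and $\{B^{(k)}\}$ are bounded, there is a subsequence $S$ on which $x^{(k)}$ converges to a point $x^*$ satisfying (1.2) and (1.3). On this subsequence $\pi^{(k)}\to0$, the vectors $\lambda^{(k)}$ are bounded, and each of their accumulation points is a multiplier at $x^*$.*

**Proof.** Let the iteration be infinite, with $\{x^{(k)}\}$ and $\{B^{(k)}\}$ bounded. Then $\phi^{(k)}$ is nonincreasing and bounded below, and $b^{(k)}$ is bounded.

Suppose that $\chi^{(k)}\ge\varepsilon>0$ for all $k$. Since $h$ is Lipschitz, and $g$ and $A$ are uniformly continuous on bounded sets, there is a $\tau>0$, independent of $k$, such that $\|\bar\delta^{(k)}\|\le\tau$ implies

$$\phi(x^{(k)}+\bar\delta^{(k)})-l^{(k)}(\bar\delta^{(k)})\le(1-\theta)\varepsilon\|\bar\delta^{(k)}\|\le(1-\theta)\Delta l^{(k)}.$$

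Such a $\bar\delta^{(k)}$ satisfies (2.3). Thus an unsuccessful iteration has $\|\bar\delta^{(k)}\|>\tau$, and so

$$\sigma_1\tau\le\rho^{(k+1)}\le\sigma_2\rho^{(k)}.$$

Successful iterations do not reduce the radius. The left inequality therefore gives $\rho^{(k)}\ge\rho_{\min}=\min(\rho^{(1)},\sigma_1\tau)$ for all $k$, and the right one then shows that infinitely many iterations are successful. As $\Delta l^{(k)}\ge\varepsilon\rho_{\min}$, each of them reduces $\phi$ by at least a fixed positive amount, by (2.3). This contradicts the lower bound on $\phi^{(k)}$.

The positive numbers $\chi^{(k)}$ thus have infimum zero. Choose $S$ so that $\chi^{(k)}\to0$ and $x^{(k)}\to x^*$ on $S$. Then $\pi^{(k)}\to0$ on $S$ by (2.4). The vectors $\lambda^{(k)}$, $k\in S$, lie in $H$ and so have an accumulation point. For any such point $\lambda^*$, the limits of (2.4) and (2.5) are

$$g^*+A^*\lambda^*=0,\qquad h(c)\ge h(c^*)+\lambda^{*T}(c-c^*)\quad\text{for all }c.$$

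This is (1.2), and (1.3) follows. □

The first sentence of the theorem is Theorem 2.1 of FS, and the second is the conclusion of their Theorem 2.2.

## 3. Local properties

We now take the trial step to be that of Coleman and Conn (1982). As in FS, let every $\beta_i=0$. Choose a basis matrix $D^{(k)}$ for $\partial h(\bar c^{(k)})$ that depends only on this set. Let $S^*$ be the set of iterations with $\partial h(\bar c^{(k)})=\partial h(c^*)$, on which $D^{(k)}=D^*$.

The index $k$ is omitted where no confusion can arise. Given a matrix $V$ for which $[AD:V]$ is nonsingular, define $Y$ and $Z$ by

$$[Y:Z]^T[AD:V]=I. \tag{3.1}$$

Let $M$ be a symmetric positive definite approximation to the reduced Hessian, and put $B=VMV^T$ and $r=g+A\lambda$. The Coleman–Conn step is

$$d=p+v,\qquad p=-ZM^{-1}Z^Tr,\qquad v=-YD^Tc(x+p). \tag{3.2}$$

Let $L(\cdot)=f(\cdot)+\lambda^{(k)T}c(\cdot)$ and $W=\nabla^2L(x^{(k)})$. We use the following assumptions, all of which are made in Section 3 of FS.

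- **(A1)** The functions $f$ and $c$ are $C^2$. The iteration is infinite, $x^{(k)}\to x^*$ and $\lambda^{(k)}\to\lambda^*$, where (1.2) holds and $\lambda^*$ is in the relative interior of $\partial h(c^*)$.
- **(A2)** On $S^*$ we have $V\to V^*$, where $[A^*D^*:V^*]$ is nonsingular.
- **(A3)** The matrices $M$ and $M^{-1}$ are bounded, and $(M-Z^TWZ)V^Td=o(|d|)$ on $S^*$.

Define the quadratic model and its predicted reduction by

$$q(\delta)=l(\delta)+\tfrac12\delta^TB\delta,\qquad \Delta q=q(0)-\inf_\delta q(\delta).$$

FS evaluate $\Delta q$ by means of a lemma of Womersley (1985) and an equivalent quadratic program, and then compare it with the actual reduction in two cases. We instead separate the Lagrangian from $\phi$, a familiar device in the study of second order corrections (cf. Fletcher, 1982). The model can then be minimized by inspection, and both reductions can be compared with a single quantity.

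**Theorem 3.1** (Acceptance of Coleman–Conn steps). *Under (A1)–(A3), as $k\to\infty$ in $S^*$,*

$$\phi(x)-\phi(x+d)=\Delta q\,(1+o(1)),$$

*and $d$ satisfies (2.3) for all sufficiently large $k\in S^*$.*

**Proof.** Let $k\in S^*$ be large. The matrices $V$, $Y$, $Z$ are bounded, and $r\to0$, so $p\to0$. Put

$$E(c)=h(c)-\lambda^{(k)T}c,\qquad e=D^Tc^{(k)},\qquad \Gamma=\tfrac12p^TBp+E(c^{(k)}).$$

Then $\phi(\cdot)=L(\cdot)+E(c(\cdot))$, and $e$ and $\Gamma$ tend to zero. By (3.1) and (3.2), $p=ZV^Tp$ and $r^Tp=-p^TBp$. The first of these identities, the bound on $M^{-1}$ and Lemma 1.1 give

$$|p|^2+|e|=O(\Gamma). \tag{3.3}$$

We show that both reductions equal $\Gamma+o(\Gamma)$.

For the predicted reduction, write an arbitrary step as $\delta=Zz+Yy$. Then

$$q(\delta)-L(x)=\left[r^TZz+\tfrac12z^TMz\right]+\left[r^TYy+E(c^{(k)}+A^T\delta)\right].$$

The first bracket has least value $-\frac12p^TBp$, attained when $Zz=p$. Since $D^T(c^{(k)}+A^T\delta)=e+y$, Lemma 1.1 bounds the second bracket below by $r^TYy+\kappa|e+y|$. This is at least $-r^TYe$ once $|Y^Tr|\le\kappa$.

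Both bounds are attained at $\delta=p-Ye$: there $e+y=0$ and $c^{(k)}+A^T\delta\to c^*$, so the term in $E$ vanishes by Lemma 1.1. As $q(0)=L(x)+E(c^{(k)})$, we obtain

$$\Delta q=\Gamma+r^TYe=\Gamma+o(\Gamma). \tag{3.4}$$

For the actual reduction, $(AD)^Tp=0$ gives $D^Tc(x+p)=e+O(|p|^2)$. Hence $v=O(\Gamma)$ and $|d|^2=O(\Gamma)$ by (3.3). By the choice of $v$,

$$D^Tc(x+d)=D^Tc(x+p)+(AD)^Tv+o(|v|)=o(|v|),$$

so $E(c(x+d))=o(\Gamma)$ by Lemma 1.1. Since $V^Td=V^Tp$, assumption (A3) gives $p^T(B-W)p=o(|p||d|)=o(\Gamma)$. Taylor's theorem and $r\to0$ now yield

$$L(x+d)-L(x)=r^Tp+\tfrac12p^TWp+o(\Gamma)=-\tfrac12p^TBp+o(\Gamma).$$

Thus $\phi(x)-\phi(x+d)=\Gamma+o(\Gamma)$, which with (3.4) proves the first assertion.

Finally, let $t=\min(\Delta l/b,1)$. By convexity of $l$,

$$\Delta q\ge q(0)-q(t\bar\delta)\ge t\Delta l-\tfrac12t^2b\ge\tfrac12t\Delta l.$$

The second assertion follows because $\theta<\frac12$. □

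It remains to consider iterations outside $S^*$. For these, FS use a bound on $Z^{(k)}$, which they obtain by inferring full rank of $A^*D^{(k)}$ from that of $A^*D^*$. By Lemma 1.2, however, $D^{(k)}$ eventually has more columns than $D^*$ on these iterations, so we do not rely on that inference. We state the bound as an additional hypothesis. It holds whenever $Z^{(k)}$ has orthonormal columns, as in the computations of FS. The proof below follows theirs in outline.

**Theorem 3.2** (Identification of the active set). *Assume (A1)–(A3), and that the whole sequence $\{Z^{(k)}\}$ is bounded. Let step 2 try (3.2) first, followed possibly by steps of the same form with $p$ replaced by $\alpha p$, the factors $\alpha>0$ being uniformly bounded. Then for all sufficiently large $k$ we have $k\in S^*$ and $x^{(k+1)}=x^{(k)}+d^{(k)}$. Moreover $\inf_k\rho^{(k)}>0$.*

**Proof.** For large $k$, the set $\partial h(\bar c^{(k)})$ is one that occurs infinitely often. Being closed, it contains $\lambda^*$. By Lemma 1.2, for large $k\notin S^*$ the vector $D^Tc^*$ is one of finitely many nonzero vectors.

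By (1.4), (3.1) and (3.2), every candidate step $\delta$ satisfies

$$(AD)^T\delta=-D^Tc(x+\alpha p),$$

where $\alpha=0$ for $\bar\delta$. Since $\alpha p\to0$, there is a $\gamma>0$ such that all candidates have $\|\delta\|\ge\gamma$ for large $k\notin S^*$. In particular $\rho^{(k)}\ge\gamma$. Because $x^{(k+1)}-x^{(k)}\to0$, these iterations are eventually unsuccessful. So $R^{(k)}=\max(\rho^{(k)},\sigma_2\gamma)$ satisfies $R^{(k+1)}\le\sigma_2R^{(k)}$ for large $k\notin S^*$.

For large $k\in S^*$, Theorem 3.1 shows that the step $d$ is successful, and $d\to0$. The radius can then change only if $\rho^{(k)}\le\|d\|$, in which case $\rho^{(k+1)}\le\sigma_3\|d\|\le\sigma_2\gamma$. Hence $R^{(k+1)}\le R^{(k)}$.

As $R^{(k)}\ge\sigma_2\gamma$, only finitely many $k$ lie outside $S^*$. All late iterations therefore take the step $d$ successfully, and none of them reduces the radius. □

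## 4. Conclusions

The global convergence theorem of FS rests on two facts. The radius rule prevents $\Delta l/\rho$ from staying away from zero, and this ratio bounds the KT error of the multipliers that the algorithm already computes. The proof uses only first derivatives and $0<\theta<1$. It also applies when $h$ is any finite convex function, since such a function is Lipschitz and has bounded subgradients on bounded sets. The polyhedral structure, second derivatives and the restriction $\theta<\frac12$ are needed only for the local results.
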